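\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Quantum Consensus from Every Initial State in Closed Direct Coupled Networks, in Time Average and at Most Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The standard protocols that bring the whole state of a quantum network to consensus rely on dissipation or on external random choices. We show that on any connected graph they can be replaced by a closed network with a time-independent nearest neighbour Hamiltonian, once a finite level observer element is attached to each node. The results hold for every joint initial state of the plants and the observer. In a first construction, the time average of every plant operator converges exactly to its symmetrization. In a second, for $N$ plants with $d$ levels each, the plant state itself is within $\eps$ of its symmetrized initial value in trace norm, for all but a fraction $\eps$ of every time window of length $T$. Here $T$ and the number of observer qubits are polynomials, of large degree, in $N$, $\log d$ and $1/\eps$. This construction applies to any gossip algorithm in which fair coins switch local self-adjoint unitary gates. For fixed $d$, consensus of the whole state requires a number of observer qubits at least linear in $N$.
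\end{abstract}

\section{Introduction}
Consensus problems for networks of quantum systems have been studied for more than a decade. Mazzarella, Sarlette and Ticozzi \cite{MST} identified the quantum form of average consensus: the joint state should become invariant under permutations of the nodes, while all permutation invariant observables are conserved. This goal is reached by gossip algorithms, master equations and other random unitary evolutions; e.g., see \cite{MST,SDPJ,Nov}. In all of these the network is open, and is supplied indefinitely with fresh random bits or fresh environment modes.

Petersen \cite{Pet} asked what can be done when the network is closed. Building on the direct coupling observer of \cite{Pet14}, he constructed a chain of oscillators whose outputs agree with one quadrature of a plant. General graphs with a qubit plant are treated in \cite{PetQ}, and an implementation in \cite{PH}. The agreement is an identity between operators, so the observer needs no preparation. However, it concerns a single variable and holds only after averaging over time. This leaves the question of whether a finite closed network, started in an arbitrary state, can achieve the full quantum consensus of \cite{MST}, and whether it can do so in reasonable time without averaging.

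Time-independent Hamiltonians can run quantum circuits when a clock is prepared in a suitable state \cite{Fey,Mar,JW,Moo}, and in \cite{JW} the result is read from a time average. Such a preparation is not available here. The closest construction that we know is the periodic clock of Ippoliti and Long \cite{IL}, which transfers eigenstate properties of a periodic circuit to a local Hamiltonian; finite time equilibration in that model is studied in \cite{Cwi}. There the number of clock hands is conserved, and a state with no hands does not run the circuit. Rigorous results on thermalization face the same difficulty. For example, \cite{HH,PC} restrict the initial state, while \cite{Tas} allows every initial state of a free fermion chain but treats the coarse-grained density. A result for every initial state has to cover every eigenvector of the Hamiltonian, including the ground state.

We answer both parts of the question, on every connected graph, with a plant and a finite level observer element at each of the $N$ nodes.
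\begin{itemize}
\item Theorem \ref{T1} gives a network in which the time average of every plant operator is exactly its symmetrization. One node carries a counter with $2\cdot N!$ levels. For single node operators, commuting or not, no counter is needed, and on a chain one observer qubit per node suffices.
\item Theorems \ref{T2} and \ref{T3} remove the time average for finite level plants. Any gossip algorithm built from local self-adjoint unitaries and fair coins can be replaced by a closed network, at polynomial cost in time and in observer qubits. From every initial state, the joint state of all plants is then close to the gossip limit at most times. In particular, a closed network reaches consensus in this sense in polynomial time.
\end{itemize}
We also show that some exceptional times are unavoidable, that the observer must have linearly many qubits for consensus of the whole state, and that only projections onto operator algebras can be reached in this way. The two constructions use different Hamiltonians. The second has a distinguished node, and its polynomials have large degree.

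\section{Quantum Systems}
We consider closed systems on a Hilbert space $\mathfrak H_p\otimes\mathfrak H_o$, whose factors belong to the plants and to the observer. Both are finite dimensional, except in Remark \ref{Rosc}. For a Hamiltonian $\cH$, operators and states evolve as
\[
X(t)=e^{\ii\cH t}Xe^{-\ii\cH t},\quad \rho(t)=e^{-\ii\cH t}\rho(0)e^{\ii\cH t}.
\]
The plant state is the partial trace $\rho_p(t)=\tr_o\rho(t)$. An operator on one factor is identified with its extension by the identity. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. A channel is a completely positive trace preserving map $\Phi$, and $\Phi^*$ is its Hilbert--Schmidt adjoint.

If $P_\lambda$ are the spectral projections of $\cH$, then
\begin{equation}\label{avg}
\cA(X):=\lim_{T\to\infty}\frac1T\int_0^TX(t)\,dt=\sum_\lambda P_\lambda XP_\lambda .
\end{equation}
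The map $\cA$ is an orthogonal projection for the Hilbert--Schmidt inner product. If a unitary $\hat U$ is a function of $\cH$, it acts as a phase on each eigenspace, so
\begin{equation}\label{fun}
\cA(\hat U^\dagger X\hat U)=\cA(X).
\end{equation}

\section{Direct Coupled Quantum Observer Networks}
Let $G$ be a connected graph on the nodes $1,\ldots,N$, where $N\geq2$. Each node holds a plant with Hilbert space $\mathbb C^d$, $d\geq 2$, and a finite level observer element. A \emph{closed network on $G$} is given by a time-independent Hamiltonian
\[
\cH=\sum_{e}\cH_e,\qquad \|\cH_e\|\leq1,
\]
where $e$ ranges over the edges and $\cH_e$ acts only on the two nodes of $e$. Single node terms are absorbed into edge terms. The norm bound fixes the unit of time.

We identify a permutation $\pi$ of the nodes with the unitary that permutes the plants and leaves the observer alone. The symmetrization of a plant operator or plant state is
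\[
\cS(X)=\frac1{N!}\sum_\pi\pi^\dagger X\pi .
\]
If $Z_v$ denotes an operator $Z$ applied to plant $v$, then $\cS(Z_v)=\frac1N\sum_uZ_u$.

\begin{definition}\label{D1}
A closed network achieves \emph{time averaged consensus} for the plant operator $X$ if $\cA(X)=\cS(X)$.
\end{definition}

\begin{definition}\label{D2}
A closed network \emph{reaches the channel $\Phi$ with error $\eps$ in time $T$} if, for every state $\rho(0)$ on $\mathfrak H_p\otimes\mathfrak H_o$ and every $t_0\geq0$,
\begin{equation}\label{window}
\frac1T\int_{t_0}^{t_0+T}\|\rho_p(t)-\Phi(\rho_p(0))\|_1\,dt\leq\eps .
\end{equation}
\end{definition}

\begin{remark}
In (\ref{window}) the norm is inside the integral. Hence the instantaneous error exceeds $\sqrt\eps$ on at most a fraction $\sqrt\eps$ of each window. The exceptional times cannot be removed, since a finite closed system returns arbitrarily close to its initial state at arbitrarily late times.
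\end{remark}

\begin{remark}
In \cite{Pet}, a plant variable is copied to the observer outputs. This is impossible for non-commuting variables. Indeed, suppose that $\cA(z_o)=z_p$ and $\cA(z_o')=z_p'$ for observer operators $z_o,z_o'$ and plant operators $z_p,z_p'$. Then $z_p$ commutes with $\cH$ and with $z_o'$, hence with $z_o'(t)$ for all $t$, and hence with $z_p'$. For this reason we take symmetrization as the goal.
\end{remark}

\section{Constructing a Network with Exact Time Averaged Consensus}\label{sec:exact}
The idea is to let the observer schedule swaps of neighbouring plants by a rule that has no invalid configurations and never stops. The rule is related to the rotor-router model \cite{PDDK}, to scheduling by edge reversal \cite{BG}, and to Margolus's asynchronous clock \cite{Mar}.

Fix a spanning tree of $G$, labelled so that node $1$ is a leaf. Number its edges $e_1,\ldots,e_n$, where $n=N-1$, in order of distance from node $1$. Thus $e_1$ is the only tree edge at node $1$, and at every other node the edge leading towards node $1$ has the smallest number. Let $S_i$ swap the plants at the ends of $e_i$.

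The observer element at node $v$ is a \emph{pointer}, with one basis vector $\ket{i}_v$ for each tree edge $e_i$ at $v$. Let $i_v^+$ be the edge number that follows $i$ at $v$ in cyclic order. For $e_i=\{u,v\}$, put
\[
A_i=\ket{i_u^+}\bra{i}_u\otimes\ket{i_v^+}\bra{i}_v .
\]
So an edge can \emph{fire} when both of its nodes point to it, and both pointers then advance. We write $c$ for a configuration of all the pointers.

Node $1$ also holds a counter with basis $\ket j$, $j\in\mathbb Z_M$. Given bits $b_j$, define the gates
\[
V_1=\sum_j\ket{j+1}\bra j\otimes S_1^{b_j},\qquad V_i=S_i\quad(i\geq2),
\]
and let $U=V_n\cdots V_1$. Gates on disjoint edges commute. Up to a scale factor, the Hamiltonian is
\begin{equation}\label{H1}
\cH=D+g\Big(e^{\ii\theta}A_1V_1+\sum_{i\geq2}A_iV_i+\mathrm{h.c.}\Big),
\end{equation}
where $D=\sum_{v,i}w_{v,i}\ket i\bra i_v$, the numbers $w_{v,i},g,\theta$ are real, and h.c.\ denotes the adjoint of the preceding terms in the bracket.

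We first choose the counter. Part (b) below uses an Eulerian circuit of a Cayley graph, as in Eulerian decoupling \cite{VK}.

\begin{lemma}\label{L1}
The relations
\begin{equation}\label{twirl}
U^r=I,\qquad\frac1r\sum_{k=0}^{r-1}U^{-k}XU^k=\cS(X)
\end{equation}
hold in each of the following cases.

(a) $M=1$, $b_0=1$, $r=N$, and $X$ acts on a single plant.

(b) $M=r=2\cdot N!$, the bits $b_j$ are suitably chosen, and $X$ is any plant operator.
\end{lemma}

\begin{proof}
Let $\tau_0=S_n\cdots S_2$ and $\tau_1=\tau_0S_1$. A product of all the edge transpositions of a tree is a single cycle, because each factor merges two cycles. Thus $\tau_1$ is an $N$-cycle. This proves (a), where $U=\tau_1$.

Likewise, $\tau_0$ cyclically permutes the nodes other than $1$. Conjugating $S_1=\tau_0^{-1}\tau_1$ by powers of $\tau_0$ gives every transposition that moves node $1$. So $\tau_0$ and $\tau_1$ generate all permutations. The directed graph with arcs $\pi\to\tau_b\pi$, $b=0,1$, is therefore connected, with all in-degrees and out-degrees equal to two. Take an Eulerian circuit $\pi_{j+1}=\tau_{b_j}\pi_j$, $j\in\mathbb Z_M$. Then
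\[
U^k=\sum_j\ket{j+k}\bra j\otimes\pi_{j+k}\pi_j^{-1}.
\]
For each $j$, the product $\pi_{j+k}\pi_j^{-1}$ runs twice through all permutations as $k$ runs through $\mathbb Z_M$. This proves (b).
\end{proof}

Next we show that $\cH$ depends on the gates only through $U$, up to a change of basis. For $|z|=1$, define the pointer matrix
\[
h(z)=D+g\Big(zA_1+\sum_{i\geq2}A_i+\mathrm{h.c.}\Big).
\]
We use the same formula when $z$ is a unitary on the counter and the plants. A \emph{walk} is a sequence of configurations joined by firings or reversed firings. Its \emph{winding number} is the net number of firings of $e_1$.

\begin{lemma}\label{L2}
(a) A closed walk with winding number $k$ has at least $n|k|$ steps. From every configuration there is a closed walk with winding number $1$ and exactly $n$ steps. Any such walk fires each edge once, and meets its starting configuration only at its ends.

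(b) There are plant permutations $W_c$ such that the unitary $W=\sum_c\ket c\bra c\otimes W_c$ satisfies $W^\dagger\cH W=h(e^{\ii\theta}U)$.
\end{lemma}

\begin{proof}
Call $x\in\mathbb Z^n$ \emph{admissible} if
\begin{equation}\label{adm}
x_i-x_j\in\{0,1\}\quad\text{whenever $i<j$ and $e_i,e_j$ meet.}
\end{equation}
Such an $x$ defines a configuration: each node points to the first of its edges on which $x$ takes its least value at that node.

At a node $v\neq1$, suppose that the value $k$ on the first edge is given. If $v$ points to that edge, all its edges must have value $k$. Otherwise, the edges before the pointer must have value $k$, and the others value $k-1$. Working outwards from node $1$, we see that each configuration $c$ comes from exactly one admissible $x$ with a prescribed value of $x_1$. Let $x^c$ be the one with $x_1=N$. Then $0\leq x^c_i\leq N$, and the other vectors for $c$ are $x^c+k\mathbf 1$, where $\mathbf 1=(1,\ldots,1)$.

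Let $\delta_i$ be the $i$th unit vector. The same description shows that $e_i$ can fire if and only if $x+\delta_i$ is admissible, and that $x+\delta_i$ then defines the new configuration. Hence a closed walk with winding number $k$ lifts to a walk from $x$ to $x+k\mathbf 1$ with steps $\pm\delta_i$. This gives the lower bound in (a), and the last assertion of (a). To obtain a walk with $n$ steps, increase each coordinate once, in the lexicographic order of the pairs $(x_i,i)$. Each difference in (\ref{adm}) then takes the values $0,1,0$ or $1,0,1$, so all intermediate vectors are admissible.

For (b), let $x\geq0$ be admissible. Let $F(x)$ be the product with one factor $V_i$ for each pair $(k,i)$ with $1\leq k\leq x_i$, taken in lexicographic order with later pairs on the left. By (\ref{adm}), a missing pair $(k,i)$, with $k>x_i$, is later than every pair in the product whose edge meets $e_i$. Its gate therefore commutes with all later factors of $F(x)$. This has two consequences. First,
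\[
F(x+\delta_i)=V_iF(x)\quad\text{if $e_i$ can fire.}
\]
Second, $U^N=F(N\mathbf 1)=P_cF(x^c)$, where $P_c$ is the product of the missing gates. None of these is $V_1$, so $P_c$ is a plant permutation. We also have $F(x+\mathbf 1)=F(x)U$ directly from the definition.

Put $W_c=F(x^c)U^{-N}=P_c^{-1}$, and suppose that firing $e_i$ takes $c$ to $c'$. If $i\geq2$, then $x^c+\delta_i=x^{c'}$, so $V_iW_c=W_{c'}$. If $i=1$, then $x^c+\delta_1=x^{c'}+\mathbf 1$, so $V_1W_c=W_{c'}U$. Substitution into (\ref{H1}) proves (b).
\end{proof}

\begin{lemma}\label{L3}
Let $\theta=\pi/(2r)$. For almost every choice of the $w_{v,i}$ and all sufficiently small $g>0$, the matrices $h(z_k)$, where $z_k=e^{\ii(\theta+2\pi k/r)}$ and $0\leq k<r$, have pairwise disjoint spectra.
\end{lemma}

\begin{proof}
Write $D_c=\bra cD\ket c$ and define
\[
a_c=\sum\;\prod_{j=1}^{n-1}(D_c-D_{c_j})^{-1},
\]
where the sum is over the closed walks $c,c_1,\ldots,c_{n-1},c$ with winding number $1$. By Lemma \ref{L2}(a), the sum is nonempty and $c_j\neq c$. Take $w_{v,i}=0$ if $v$ points to $e_i$ in $c$, and $w_{v,i}=1$ otherwise. Then all terms have the same sign, so $a_c$ is a nonzero rational function of $w$. Hence, for almost every $w$, the $D_c$ are distinct and all the $a_c$ are nonzero. Fix such a $w$.

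For small $g$, the matrix $h(z)$ has exactly one eigenvalue $\lambda_c(z)=D_c+O(g)$ near each $D_c$. Eigenvalues with different $c$ cannot coincide. Taking the Schur complement at $c$ and expanding it in a Neumann series shows that $\lambda=\lambda_c(z)$ satisfies
\[
\lambda=D_c+\sum_{l\geq1}g^l\sum z^{k}\prod_{j=1}^{l-1}(\lambda-D_{c_j})^{-1}.
\]
The inner sum is over walks that first return to $c$ after $l$ steps, and $k$ is the winding number. By Lemma \ref{L2}(a), the terms with $l<n$ do not contain $z$. The terms with $l=n$ that contain $z$ come from the walks defining $a_c$ and their reversals. Subtracting the equations for $z$ and $z'$ gives
\begin{multline*}
(1+O(g))\big(\lambda_c(z)-\lambda_c(z')\big)\\
=2g^na_c\,\mathrm{Re}(z-z')+O(g^{n+1}).
\end{multline*}
For our value of $\theta$, the $z_k$ have distinct real parts. The lemma follows.
\end{proof}

With these parameters, Lemmas \ref{L2} and \ref{L3} show that the unitary $\hat U=WUW^\dagger$ commutes with $\cH$, and that $\cH$ has disjoint spectra on different eigenspaces of $\hat U$. So $\hat U$ is a function of $\cH$. Since the $W_c$ are permutations, (\ref{twirl}) applies to $W_c^\dagger XW_c$ whenever it applies to $X$. Therefore
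\begin{align*}
\frac1r\sum_{k=0}^{r-1}\hat U^{-k}X\hat U^k
&=\sum_c\ket c\bra c\otimes W_c\,\cS(W_c^\dagger XW_c)W_c^\dagger\\
&=\cS(X).
\end{align*}
By (\ref{fun}), $\cA(X)=\cA(\cS(X))$. Finally, $\cS(X)$ commutes with every swap and hence with $\cH$, so $\cA(X)=\cS(X)$. This proves our first theorem.

\begin{theorem}\label{T1}
Let $G$ be connected and fix a spanning tree. There are closed networks on $G$ of the form (\ref{H1}), with parameters independent of $d$, that have the following properties.

(a) Without the counter, the observer element at each node has as many levels as the node has tree edges. For every operator $Z$ and every node $v$,
\[
\lim_{T\to\infty}\frac1T\int_0^TZ_v(t)\,dt=\frac1N\sum_{u=1}^NZ_u(0).
\]

(b) With a counter of $2\cdot N!$ levels at one node, time averaged consensus is achieved for every plant operator.
\end{theorem}

\begin{remark}\label{Rosc}
The proof does not use the finiteness of $d$. The Hamiltonian has finitely many eigenvalues, and its spectral projections are finite sums of plant permutations multiplied by observer matrices. So the theorem also holds for oscillator plants, and for unbounded operators on a permutation invariant domain. In particular, positions and momenta reach time averaged consensus simultaneously.
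\end{remark}

\section{Constructing a Network with Consensus at Most Times}\label{sec:fast}
The level splittings in Lemma \ref{L3} are of order $g^{N-1}$, so that argument gives no polynomial bound on the averaging time. We now give a different construction, which is approximate but fast and needs no averaging.

Let $R_1,\ldots,R_m$ be self-adjoint unitaries, each acting on one plant or on two adjacent plants. Repetitions are allowed. The associated \emph{gossip algorithm} applies each in turn with probability $1/2$:
\[
\cG(\rho)=2^{-m}\!\!\sum_{b\in\{0,1\}^m}\!\!U_b\rho U_b^\dagger,\quad U_b=R_m^{b_m}\cdots R_1^{b_1}.
\]
Let $\cP$ be the orthogonal projection onto the plant operators that commute with every $R_i$. It is a channel, being the average over the compact group generated by the $R_i$. We fix $\eps\in(0,1]$ and assume that
\begin{equation}\label{mix}
\|\cG(\rho)-\cP(\rho)\|_1\leq\eps/2\quad\text{for all plant states }\rho .
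\end{equation}

A closed network has to supply the coins $b$, a clock, and communication between nodes, and none of these may be initialized. We construct them in this order. The notation of Section \ref{sec:exact} is not carried over, except for the swaps $S_i$.

\subsection{Coins from an arbitrary state}
No fixed measurement gives random outcomes in every state. We need a polynomially long list of measurements, most of which do so in any given state. Such a list is a quantum-to-classical extractor \cite{FHS,BFW}. We give a version in which each measured observable involves few qubits. It combines the design method of \cite{NW,Tre,DPVR} with a chain rule argument of the kind used in \cite{BH}.

Let $q=2^\kappa\geq m$, with $\kappa\geq1$. The \emph{memory} has $m$ registers, each consisting of $q^2$ blocks of $\kappa$ qubits. Let $P_a$ be the $q^2$ self-adjoint Pauli strings on a block, including the identity. A string $u\in\{0,1\}^{4\kappa}$ encodes an index $a$ and a block number. Let $\Gamma^i_u$ be $P_a$ applied to that block of register $i$.

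Choose words $f_1,\ldots,f_m\in\{1,\ldots,32\}^{4\kappa}$, any two of which agree in fewer than $\kappa$ positions. This can be done one word at a time, since each word excludes a fraction at most $\binom{4\kappa}{\kappa}32^{-\kappa}\leq1/q$ of all words. A \emph{seed} is a $4\kappa\times32$ array $y$ of bits, so there are $L=q^{128}$ seeds. Let $u_i(y)=(y_{k,f_i(k)})_{k=1}^{4\kappa}$ and
\[
\Pi_{y,b}=\prod_{i=1}^m\tfrac12\big(I+(-1)^{b_i}\Gamma^i_{u_i(y)}\big).
\]
For each $y$, these are orthogonal projections with sum $I$.

\begin{lemma}\label{L4}
Let $E$ be a further quantum system, and put
\[
\eta=m\Big(q^{-1/2}+q^{-1}\sqrt{2(\ln\dim E+m\kappa q)}\Big).
\]
For any self-adjoint operators $F_{y,b}$ on $E$,
\[
\Big\|\sum_{y,b}(\Pi_{y,b}-2^{-m}I)\otimes F_{y,b}\Big\|\leq\eta L\max_{y,b}\|F_{y,b}\| .
\]
\end{lemma}

\begin{proof}
First consider one register, in a joint state $\omega$ with a system $E'$. Writing $\mathbb E$ for a uniform average, we claim that
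\begin{equation}\label{onebit}
\mathbb E_u\|\tr_{\rm reg}(\Gamma_u\omega)\|_1\leq q^{-1/2}+q^{-1}\sqrt{2\ln\dim E'} .
\end{equation}
On each block $k$, measure an independently and uniformly chosen $P_a$. Let $\xi_k$ record both $a$ and the outcome. The chain rule and the Holevo bound \cite{Wil} give
\[
\sum_{k=1}^{q^2}I(\xi_k:E'\,|\,\xi_1,\ldots,\xi_{k-1})\leq\ln\dim E' .
\]
Fix $k$ and the earlier records. Let $\omega'$ be the conditional state of block $k$ and $E'$, let $I'$ be the resulting mutual information between $\xi_k$ and $E'$, and let $t_a=\tr(P_a\omega')$. Pinsker's inequality \cite{Wil} bounds the trace norm distance of a state from the product of its marginals by $\sqrt{2I'}$. Here it reads
\[
\mathbb E_a\|\tr_{\rm block}(P_a\omega')-t_a\omega'_{E'}\|_1\leq\sqrt{2I'} .
\]
Orthogonality of the Pauli strings gives $\sum_at_a^2\leq q$, so $\mathbb E_a|t_a|\leq q^{-1/2}$. The average of $\omega'$ over the earlier records is the marginal of $\omega$ on block $k$ and $E'$. Averaging over these records and over $k$ now gives (\ref{onebit}), by convexity of the norm and concavity of the square root.

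Next let $\omega$ be a state of the whole memory and $E$. By duality, it suffices to show that
\begin{equation}\label{manybits}
\mathbb E_y\sum_b\|\tr_{\rm mem}(\Pi_{y,b}\omega)-2^{-m}\omega_E\|_1\leq\eta .
\end{equation}
Replace the outcomes by fair bits one at a time, starting with the last. The left side of (\ref{manybits}) is then at most
\[
\sum_{i=1}^m\mathbb E_y\!\!\sum_{b_1,\ldots,b_{i-1}}\!\!\big\|\tr_{\rm mem}\big(\Gamma^i_{u_i(y)}\Pi^{<i}_{y,b}\,\omega\big)\big\|_1 ,
\]
where $\Pi^{<i}_{y,b}$ is the product of the first $i-1$ factors of $\Pi_{y,b}$.

In the $i$th term, fix the bits of $y$ that $u_i$ does not read. Then $u_i(y)$ is still uniform, while each $u_j(y)$ with $j<i$ takes at most $q$ values. So the earlier measurements involve a fixed set of at most $mq$ blocks. Let $E'$ consist of $E$ and these blocks; then $\ln\dim E'\leq\ln\dim E+m\kappa q$. For each $y$, the earlier measurements and the partial trace form a channel on $E'$, which cannot increase the trace norm. Thus (\ref{onebit}) bounds the $i$th term by $\eta/m$.
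\end{proof}

\subsection{A clock in an arbitrary state}
For a seed $y$ and $\Gamma=\Gamma^i_{u_i(y)}$, define the self-adjoint unitary
\[
C_{y,i}=\tfrac12(I+\Gamma)+\tfrac12(I-\Gamma)R_i .
\]
Let $\ell>2m$ be a power of two, and let $M=L\ell$. We form a list of gates $G_1,\ldots,G_M$. For each seed $y$ in turn, it contains $C_{y,1},\ldots,C_{y,m}$, then $\ell-2m$ idle steps equal to $I$, and then $C_{y,m},\ldots,C_{y,1}$. Following Feynman \cite{Fey}, we add a clock with $M$ levels and put
\begin{align}
\cH_c&=\sum_{j=1}^{M-1}\big(\ket{j+1}\bra j+\ket j\bra{j+1}\big)\otimes G_j\nonumber\\
&=B_0+\sum_{i=1}^mB_iR_i .\label{Hc}
\end{align}
Each $B_i$ acts on the clock and the memory. It is the sum of a shift with contractive weights and its adjoint, so $\|B_i\|\leq2$. The clock consists of $\log_2M$ qubits, and each of their basis states is a valid clock position.

\begin{lemma}\label{L5}
Let $T_c=2M^3$, and let $\eta$ be as in Lemma \ref{L4} with $\dim E=Md^N$. Under $\cH_c$, every initial state of the clock, memory and plants satisfies
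\[
\frac1{T_c}\int_0^{T_c}\|\rho_p(t)-\cP(\rho_p(t))\|_1dt\leq\frac\eps2+6\eta+\frac{12m}\ell .
\]
\end{lemma}

\begin{proof}
Put $W_j=G_{j-1}\cdots G_1$ and $W=\sum_j\ket j\bra j\otimes W_j$. Then $W^\dagger\cH_cW=h$, the adjacency matrix of a path with $M$ vertices. Its eigenvalues $2\cos(\pi k/(M+1))$ are separated by at least $M^{-2}$. The entries of its unit eigenvectors have squares at most $2/M$.

Let $Q$ project onto $k$ of the clock positions, and write $Q(t)=e^{\ii ht}Qe^{-\ii ht}$. Consider the average of $Q(t)$ over $[0,T_c]$ in the eigenbasis of $h$. Its diagonal entries are at most $2k/M$. Its off-diagonal part has Hilbert--Schmidt norm at most $2M^2\sqrt k/T_c\leq k/M$. Hence
\begin{equation}\label{spread}
\Big\|\frac1{T_c}\int_0^{T_c}Q(t)\,dt\Big\|\leq\frac{3k}M .
\end{equation}

Let $Y_t$ be the sign of the self-adjoint operator $\rho_p(t)-\cP(\rho_p(t))$, and let $X_t=Y_t-\cP(Y_t)$. The integrand in the lemma equals $\tr(\rho_p(t)X_t)$. We have $\|X_t\|\leq2$, and (\ref{mix}) gives
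\[
\|\cG^*(X_t)\|=\|\cG^*(Y_t)-\cP(Y_t)\|\leq\eps/2 .
\]
It suffices to bound the norm of
\[
\frac1{T_c}\int_0^{T_c}e^{\ii ht}\Big(\sum_j\ket j\bra j\otimes W_j^\dagger X_tW_j\Big)e^{-\ii ht}dt .
\]

There are $2mL$ positions $j$ at which $G_j$ is not an idle step. Their part of the bracket lies between $-2Q$ and $2Q$, where $Q$ projects onto these positions. By (\ref{spread}), they contribute at most $12m/\ell$.

Let $Q_y$ project onto the idle positions of the seed $y$. At these positions, $W_j=\sum_b\Pi_{y,b}\otimes U_b$. So the idle positions contribute $\sum_{y,b}\Pi_{y,b}\otimes F_{y,b}$, where
\[
F_{y,b}=\frac1{T_c}\int_0^{T_c}Q_y(t)\otimes U_b^\dagger X_tU_b\,dt .
\]
The integrand lies between $-2Q_y(t)$ and $2Q_y(t)$, so $\|F_{y,b}\|\leq6/L$ by (\ref{spread}). Apply Lemma \ref{L4}, with $E$ consisting of the plants and the clock. Replacing each $\Pi_{y,b}$ by $2^{-m}I$ costs at most $6\eta$. What remains is the time average of $\sum_yQ_y(t)\otimes\cG^*(X_t)$, which has norm at most $\eps/2$.
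\end{proof}

\subsection{Wires in an arbitrary state}
We place the clock and the memory at node $1$. The terms $B_iR_i$ in (\ref{Hc}) then couple distant nodes. We obtain them at second order in perturbation theory, as in the gadgets of \cite{KKR}, but on the whole Hilbert space rather than at low energy. For this we use spin chains that are equivalent to free fermions. That such chains can couple distant qubits without being initialized was shown in \cite{Yao}.

For each $i=1,\ldots,m$, take a \emph{wire} of qubits numbered $0,\ldots,N$. Qubit $0$ is at node $1$, qubit $N$ is at a node on which $R_i$ acts, and consecutive qubits are at equal or adjacent nodes. On each wire, define
\[
\gamma_{2k}=\sigma^z_0\cdots\sigma^z_{k-1}\sigma^x_k,\quad
\gamma_{2k+1}=\sigma^z_0\cdots\sigma^z_{k-1}\sigma^y_k
\]
for $0\leq k\leq N$. These are anticommuting self-adjoint unitaries. For $a\neq b$, let $\beta_{a,b}=\ii\gamma_a\gamma_b$, with a superscript to indicate the wire. Each $\beta_{a,a+1}$ acts on one qubit or on two consecutive qubits. Operators $\beta$ on different wires, or with disjoint indices, commute. For distinct $a,b,c$,
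\begin{equation}\label{comm}
[\beta_{a,b},\beta_{b,c}]=2\ii\beta_{a,c}.
\end{equation}

For $J_i\in[1,2]$ and $0<g\leq1$, the network Hamiltonian is
\begin{equation}\label{H2}
\cH=\cH_0+g^2V_p+g^3V_c+g^5B_0,
\end{equation}
where
\begin{gather*}
\cH_0=\sum_iJ_i\sum_{a=1}^{2N-1}\beta^i_{a,a+1},\\
V_p=\sum_iR_i\beta^i_{2N,2N+1},\quad V_c=\sum_iJ_iB_i\beta^i_{0,1}.
\end{gather*}
Every term acts on one node or on two adjacent nodes. Let $\zeta_i=\beta^i_{0,2N+1}$. These operators commute and have eigenvalues $\pm1$.

\begin{lemma}\label{L6}
There are a choice of the $J_i$, a fixed polynomial $\Lambda=\Lambda(m,N)\geq1$, and a self-adjoint operator $\cH_w$ on the wires that commutes with every $\zeta_i$, such that
\[
\cH'=\cH_w+g^5\Big(B_0+\sum_i\zeta_iB_iR_i\Big)
\]
satisfies $\|e^{-\ii\cH t}-e^{-\ii\cH't}\|\leq\Lambda(g^2+g^6t)$ for all $t\geq0$.
\end{lemma}

\begin{proof}
In this proof, $O(g^k)$ denotes an operator whose norm is at most $g^k$ times a fixed polynomial in $m$ and $N$.

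On wire $i$, the operator $\cH_0$ commutes with $\gamma_0$ and $\gamma_{2N+1}$. For $1\leq a\leq2N$,
\begin{equation}\label{hop}
\ii[\cH_0,\gamma_a]=2J_i(\gamma_{a+1}-\gamma_{a-1}),
\end{equation}
where $\gamma_0$ and $\gamma_{2N+1}$ are omitted on the right. Define
\begin{align*}
Y_p&=\sum_i\frac{R_i}{2J_i}\sum_{k=1}^N\beta^i_{2k-1,2N+1},\\
Y_c&=-\sum_i\frac{B_i}2\sum_{k=1}^N\beta^i_{0,2k}.
\end{align*}
By (\ref{hop}) the sums over $k$ telescope, giving $\ii[\cH_0,Y_p]=V_p$ and $\ii[\cH_0,Y_c]=V_c$.

Put $Y=g^2Y_p+g^3Y_c$ and $V=g^2V_p+g^3V_c$. When the commutator series for $e^{\ii Y}Xe^{-\ii Y}$ is truncated, the remainder is bounded in norm by the first omitted term. Therefore
\[
e^{\ii Y}\cH e^{-\ii Y}=\cH_0+\tfrac\ii2[Y,V]+g^5B_0+O(g^6).
\]
Each $B_i$ commutes with each $R_j$, so (\ref{comm}) gives
\[
[Y_c,V_p]=[Y_p,V_c]=-\ii\sum_i\zeta_iB_iR_i .
\]
Using $R_i^2=I$, we also find $\frac\ii2[Y_p,V_p]=K_1+K_2$, where
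\begin{align*}
K_1&=\sum_{i,k}\frac1{2J_i}\beta^i_{2k-1,2N},\\
K_2&=\sum_{i\neq j}\sum_k\frac{\ii[R_i,R_j]}{4J_i}\beta^i_{2k-1,2N+1}\beta^j_{2N,2N+1}.
\end{align*}
Let $\cH_w=\cH_0+g^4K_1$. It does not involve the indices $0$ and $2N+1$, so it commutes with the $\zeta_i$. We have shown that
\[
e^{\ii Y}\cH e^{-\ii Y}=\cH'+g^4K_2+O(g^6).
\]

It remains to remove $K_2$, which we do by detuning the wires from one another. By (\ref{hop}), the map $[\cH_0,\cdot]$ acts on the span of $\gamma_1,\ldots,\gamma_{2N}$ of wire $i$ by a Hermitian tridiagonal matrix. Its eigenvalues are $J_i\omega_k$, where
\[
\omega_k=4\cos\frac{\pi k}{2N+1},\quad|\omega_k|\geq\frac1N,\quad1\leq k\leq2N .
\]
Choose the $J_i$ successively so that
\[
|J_i\omega_k+J_j\omega_l|\geq\Delta:=(16mN^3)^{-1}
\]
for all $j<i$ and all $k,l$. This is possible because at most $4mN^2$ intervals, each of length at most $2N\Delta$, are excluded from $[1,2]$.

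In each term of $K_2$, expand $\gamma_{2k-1}$ of wire $i$ and $\gamma_{2N}$ of wire $j$ using orthonormal eigenvectors of these matrices. This writes $K_2$ as a sum of polynomially many terms, each $O(1)$, and each an eigenvector of $[\cH_0,\cdot]$ with an eigenvalue $\nu$ satisfying $|\nu|\geq\Delta$. Divide each term by $\ii\nu$, add, and take the self-adjoint part. We obtain a self-adjoint $Y'=O(1)$ with $\ii[\cH_0,Y']=K_2$. The unitary $\Omega=e^{\ii g^4Y'}e^{\ii Y}$ then satisfies
\[
\Omega=I+O(g^2),\qquad\Omega\cH\Omega^\dagger=\cH'+O(g^6).
\]
The difference of the evolutions is at most $2\|\Omega-I\|+t\|\Omega\cH\Omega^\dagger-\cH'\|$, which proves the lemma.
\end{proof}

\subsection{Convergence of the network}
Let $s=mN(\log_2d)/\eps$. Take $\ell$ to be the least power of two with $\ell\geq96m/\eps$, and $q$ to be the least power of two with $q\geq Cs^4$, where $C$ is an absolute constant. We have $m\leq\eps s$ and
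\[
\ln(Md^N)\leq128\kappa+\ln(192s)+s .
\]
It follows that $\eta\leq\eps/48$ if $C$ is large enough. The bound in Lemma \ref{L5} is then at most $3\eps/4$. Finally, set
\[
g=\frac{\eps}{32\Lambda T_c},\qquad T=g^{-5}T_c .
\]
Each of $q$, $M$, $1/g$ and $T$ is bounded by a polynomial in $s$.

Consider first the evolution under $\cH'$. The term $\cH_w$ acts only on the wires and commutes with the rest of $\cH'$, so it does not affect the plants. On a joint eigenspace of the $\zeta_i$, the rest is $g^5\cH_c$ with each $R_i$ replaced by $\pm R_i$. These signs change neither $\cG$ nor $\cP$, so Lemma \ref{L5} applies for every choice of signs. The plant state is a fixed mixture of the plant states arising from these eigenspaces. By convexity, the average of $\|\rho_p(t)-\cP(\rho_p(t))\|_1$ over $[0,T]$ is at most $3\eps/4$.

By Lemma \ref{L6}, the evolution operators of $\cH$ and $\cH'$ differ by at most $2\Lambda T_cg=\eps/16$ on $[0,T]$. So the states differ by at most $\eps/8$ in trace norm, and the above average is at most $\eps$ under $\cH$. Since the initial state was arbitrary, the same bound holds on every window $[t_0,t_0+T]$.

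The plants enter (\ref{H2}) only through the $R_i$. Thus $\cH$ commutes with the range of $\cP$, and $\cP(\rho_p(t))=\cP(\rho_p(0))$ exactly, for all $t$. This gives (\ref{window}). Dividing $\cH$ by a polynomial in $s$ enforces $\|\cH_e\|\leq1$, and multiplies $T$ by the same factor. We have proved the following result.

\begin{theorem}\label{T2}
Let $G$ be a connected graph with $N$ plants of $d$ levels, and let $\eps\in(0,1]$. Let $R_1,\ldots,R_m$ be self-adjoint unitaries, each acting on one plant or two adjacent plants, whose gossip algorithm satisfies (\ref{mix}). Put $s=mN(\log_2d)/\eps$. Then there is a closed network on $G$, with at most $s^{C_0}$ observer qubits, that reaches $\cP$ with error $\eps$ in a time $T\leq s^{C_0}$. Here $C_0$ is an absolute constant. The Hamiltonian is a sum of at most $s^{C_0}$ terms, each acting on $O(\log s)$ observer qubits and at most two plants.
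\end{theorem}

To apply this to consensus, we need a mixing bound for random swaps. The following crude estimate is enough. Let $\mathcal E_i(X)=\frac12(X+S_iXS_i)$ for the swaps $S_1,\ldots,S_{N-1}$ of a spanning tree, and let $\mathcal E=\mathcal E_{N-1}\cdots\mathcal E_1$. Suppose that $\cS(X)=0$ and $\|X\|_2=1$. Put $X_0=X$, $X_i=\mathcal E_i(X_{i-1})$ and $\delta=1-\|\mathcal E(X)\|_2^2$.

The $\mathcal E_i$ are orthogonal projections, so $\sum_i\|X_i-X_{i-1}\|_2^2=\delta$ and hence $\|X_i-X\|_2\leq\sqrt{N\delta}$. Since $X_i$ commutes with $S_i$, we get $\|S_iXS_i-X\|_2\leq2\sqrt{N\delta}$. Every permutation is a product of at most $N^2/2$ tree swaps: move the correct plant to a leaf, delete the leaf, and repeat. Therefore
\[
1=\|X-\cS(X)\|_2\leq N^2\sqrt{N\delta},
\]
that is, $\delta\geq N^{-5}$. It follows that, for every plant state $\rho$,
\[
\|\mathcal E^k(\rho)-\cS(\rho)\|_1\leq d^{N/2}e^{-k/(2N^5)} .
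\]
So (\ref{mix}) holds with $\cP=\cS$ and
\[
m=(N-1)\big\lceil N^5\big(N\ln d+2\ln(2/\eps)\big)\big\rceil .
\]
Theorem \ref{T2} now yields consensus.

\begin{theorem}\label{T3}
For every connected graph $G$ with $N$ plants of $d$ levels and every $\eps\in(0,1]$, there are a closed network on $G$ and a time $T$ such that
\[
\frac1T\int_{t_0}^{t_0+T}\|\rho_p(t)-\cS(\rho_p(0))\|_1\,dt\leq\eps
\]
for all $t_0\geq0$ and all joint initial states of the plants and the observer. Both $T$ and the number of observer qubits are bounded by a fixed polynomial in $N$, $\log d$ and $1/\eps$.
\end{theorem}

\begin{remark}
The plants may have their own dynamics. A permutation invariant plant Hamiltonian $\cH_p$, such as a sum of identical single plant terms, commutes with the Hamiltonians of Theorems \ref{T1} and \ref{T3}. When it is added, both theorems hold in the frame rotating with $\cH_p$.
\end{remark}

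\begin{remark}
Theorem \ref{T2} does not need exact tuning. An arbitrary perturbation of $\cH$ of norm at most $\eps/T$ changes the state by at most $2\eps$ within a window. The average of $\|\rho_p(t)-\cP(\rho_p(t))\|_1$ over every window therefore remains at most $5\eps$, although $\cP(\rho_p(t))$ may now drift.
\end{remark}

\begin{remark}
For qubit plants, append the gates $\sigma^z_1,\ldots,\sigma^z_N$ to the swaps. Then $\cP$ maps any state of definite total $\sum_v\sigma^z_v$ to the corresponding microcanonical state. Theorem \ref{T2} thus gives a finite closed system in which $N$ spins jointly approach this ensemble, in trace norm and at most times, after a polynomial time and whatever the state of the rest of the system.
\end{remark}

\section{Limits on Closed Networks}
The next two lemmas show that a large observer, and the form of the target in Theorem \ref{T2}, are both necessary. Neither uses locality.

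\begin{lemma}\label{L7}
Suppose that a closed network achieves time averaged consensus for all plant operators, or reaches $\cS$ with error at most $1$ in some time. Then
\[
K:=\dim\mathfrak H_o\geq\frac{d^N}{16(N+1)^{d^2-1}} .
\]
\end{lemma}

\begin{proof}
Decompose $\mathfrak H_p$ into irreducible representations of the permutation group. Their number $r$, counted with multiplicity, is at most the dimension of the commutant. This dimension is $\binom{N+d^2-1}{N}\leq(N+1)^{d^2-1}$. Let $Q$ project onto the irreducible summands of dimension less than $4K$, so that $\tr Q\leq4Kr$. On the range of $I-Q$, every permutation invariant state has eigenvalues at most $1/(4K)$.

Let $\sigma$ be the plant state of an eigenvector of $\cH$. Either hypothesis gives $\|\sigma-\cS(\sigma)\|_1\leq1$. The support projection $P$ of $\sigma$ has rank at most $K$, so
\[
\tfrac12\leq\tr(P\cS(\sigma))\leq\tfrac14+\tr(Q\sigma).
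\]
The average of $\sigma$ over an orthonormal eigenbasis is $I/d^N$. Hence $\frac14\leq4Kr/d^N$.
\end{proof}

\begin{lemma}\label{L8}
Let $\Phi$ be a channel on the plants. Suppose that, for every $\eps>0$, some closed network reaches $\Phi$ with error $\eps$ in some time. Then $\Phi$ is the orthogonal projection onto a unital $*$-algebra of plant operators.
\end{lemma}

\begin{proof}
For self-adjoint $X$, (\ref{window}) implies $\|\cA(X)-\Phi^*(X)\|\leq\eps\|X\|$. Use the inner product defined by the normalized trace, which is unchanged when plant operators are extended to the observer. Since $\langle\cA(X),\cA(Y)\rangle=\langle X,\cA(Y)\rangle$, letting $\eps\to0$ gives $\Phi\Phi^*=\Phi^*$. Hence $\Phi=\Phi^*=\Phi^2$, and $\Phi$ is unital. The fixed points of a unital channel form a $*$-algebra \cite{Kri}.
\end{proof}

Conversely, suppose that the commutant of such an algebra is generated by operators that each act on one or two adjacent plants. The generators can be taken to be self-adjoint unitaries. Repeating them cyclically gives (\ref{mix}) for large $m$, since cyclic products of orthogonal projections converge in finite dimensions. So Theorem \ref{T2} reaches every target allowed by Lemma \ref{L8} whose commutant is locally generated.

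\section{Illustrative Example}
The smallest interesting case of Theorem \ref{T1}(a) can be checked by hand. Take a chain of three plants, with swaps $S_1$ and $S_2$. The observer is one qubit at the middle node. With $D=0$, $g=1$ and $\theta=\pi/2$, the Hamiltonian (\ref{H1}) becomes
\[
\cH=\sigma^y\otimes S_1+\sigma^x\otimes S_2 .
\]
Let $\tau=S_2S_1$ be the cyclic shift of the plants, and let $\hat U=\ket0\bra0\otimes\tau+\ket1\bra1\otimes\tau^{-1}$. Then
\[
\cH^2=2I+\ii(\hat U-\hat U^{-1}).
\]
On the three eigenspaces of $\hat U$, this takes the distinct values $2$ and $2\pm\sqrt3$. So $\hat U$ is a function of $\cH$. Also, the average of $\hat U^{-k}Z_v\hat U^k$ over $k=0,1,2$ is $\frac13(Z_1+Z_2+Z_3)$.

The six possible eigenvalues of $\cH$ are separated by more than $1/2$. Each of the $30$ oscillating terms $P_\lambda Z_v(t)P_{\lambda'}$ therefore has a time average of norm at most $4\|Z\|/T$. For every bounded $Z$ and every node $v$, we obtain
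\[
\Big\|\frac1T\int_0^TZ_v(t)\,dt-\frac{Z_1+Z_2+Z_3}3\Big\|\leq\frac{120\|Z\|}T .
\]
By contrast, the Hamiltonian $S_1+S_2$ without the observer has the eigenvector $\ket{100}-\ket{001}$. In that state, the middle plant never agrees with its neighbours.

\section{Conclusions}
A finite closed network can symmetrize the state of its plants without dissipation, external randomness or preparation. It can do so exactly in the time averaged sense of \cite{Pet}. For finite level plants, it can also do so approximately at most times, after a polynomial time. Our polynomial bounds are far too large to be practical, and the fast construction places its clock and memory at one node. We do not know whether a bounded number of observer qubits per node suffices for fast consensus, or whether a single Hamiltonian can be both exact and fast.

\end{document}
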